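# The Price of Patient Independence: Sharp Limits on Glycemic Safety Tubes under Unknown Insulin Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

An artificial pancreas reads only glucose, so a sensitive patient eating a large meal can look exactly like a resistant patient eating a small one. This paper determines what that ambiguity costs. We study Bergman-type models with $r\ge2$ insulin compartments, constant unknown parameters, a known basal state, bounded unannounced meals, and a pump limit chosen by the designer. The benefit of feedback is the largest amount by which a hypoglycemia-free controller can lower worst-case peak glucose relative to basal infusion. When insulin sensitivity is known only within a factor $\rho\to\infty$ and glucose is read exactly, the benefit is asymptotic to an explicit constant times $(\ln\rho)^{-(r-1)}$. A delay in insulin action reduces it to $\exp(-(c+o(1))\sqrt{\ln\rho})$, with $c$ explicit. Bounded sensor error places it between two negative powers of $\rho$. For the Bergman model with known insulin rate constants, we also characterize the optimal ceiling for every compact set of glucose effectiveness and insulin sensitivity values that satisfies an explicit masking condition.

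**Keywords:** Artificial Pancreas Systems; Glycemic Safety Tube; Fundamental Limitations; Minimax Adaptive Control; Output Feedback

## 1 Introduction

People with type 1 diabetes depend on infused insulin, and an artificial pancreas chooses the infusion from glucose readings. A missing dose can be supplied later. A delivered dose cannot be taken back, even if the meal it was meant to cover stops. The effect of a dose also differs widely between people. Controllers that need no individual calibration are therefore attractive, and they have performed well in large virtual trials [2].

Singh, Das, Basu and Jagtap [1] recently gave a formal guarantee for such a design. Their Glycemic Safety Tube Control, a relative of funnel control [3], confines glucose to a prescribed interval for all patients in a parameter box of the Bergman model [4]. The guarantee rests on sufficient feasibility conditions and on assumed error bounds for the estimates of two unmeasured insulin states. In simulation, they report no mismatch penalty when insulin sensitivity is tripled.

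Insulin action, however, enters the glucose equation at the same place as the unknown meal, and glucose readings cannot separate the two. This raises a question. *How much of the benefit of feedback survives when one controller, reading only glucose, must be safe for patients whose sensitivities differ by a factor $\rho$?*

Earlier limitation results concern a known patient. Goodwin et al. [5] established a trade-off between high and low glucose for linear positive models. Townsend, Seron and Goodwin [6, 7] characterized peak-minimizing insulin pulses in the Bergman model for a given meal. Robust predictive control [8] handles uncertain meals, but gives no bound over all controllers.

Such bounds do exist in adaptive control, for stabilizability [9] and for quadratic costs [10]. The closest is Ho's exact minimax peak [11] for a scalar linear plant with an unknown pole, a measured state and an unconstrained input. There the price of uncertainty is linear in its size. To our knowledge, the price has not been determined for a plant with hidden actuator states, a one-sided input and a hard output floor.

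Our controllers combine three established ideas: discarding models that contradict the data [11, 12], capping insulin on board [13], and testing an action against a backup trajectory [14]. What is new is the limits that they attain. Throughout, parameters are constant, the patient starts at a known basal state, and any finite pump limit may be chosen. The contributions are as follows.

- For $r\ge2$ compartments with uncertain rates and exact readings, we prove that the benefit of feedback decays like $(\ln\rho)^{-(r-1)}$, and we find the sharp constant. A closed-form control law comes arbitrarily close to that constant.
- For delayed insulin action, we find the sharp asymptotics of the logarithm of the benefit. For bounded sensor error, we prove polynomial upper and lower bounds.
- For the Bergman model with known insulin rate constants, we give a threshold that decides whether a tube can be held under uncertainty of finite size. Necessity requires a masking condition, and the case of equality is left open.

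## 2 System Description and Problem Formulation

### 2.1 System Model

Let $G$ be the deviation of glucose from its basal value $G_b>0$, and write $g=G+G_b$. Fix $r\ge2$ and a known delay $d\ge0$, and put $m=r-1$. The dynamics are

$$
\begin{aligned}
\dot G&=-SG-Xg+D, & X(t)&=p\,x_r(t-d),\\
\dot x_1&=-n_1x_1+u-u_b, & \dot x_j&=-n_jx_j+x_{j-1}\quad(2\le j\le r).
\end{aligned}\tag{1}
$$

Here $u\ge0$ is the infusion rate, $u_b\ge0$ the basal rate, $S$ the glucose effectiveness, and $p$ the insulin sensitivity gain. The model of [1] is the case $r=2$, $d=0$, with

$$S=S_G,\quad n_1=n,\quad n_2=P_2,\quad p=P_3/V,\quad u_b=nI_bV.$$

Larger $r$ accommodates subcutaneous absorption, as in [6].

**Assumption 1.** The values $G_b$ and $u_b$ are known, $G(0)=0$, and $x(t)=0$ for $t\le0$. The other parameters are unknown constants in known positive intervals:

$$S\in[\underline S,\overline S],\qquad n_j\in[\underline n_j,\overline n_j],\qquad p\in[\overline p/\rho,\overline p].$$

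**Assumption 2.** The meal input is measurable and unknown, with $0\le D(t)\le\overline D$ for a known $\overline D>0$.

Fix a floor $\underline G\in(-G_b,0)$ and set $X_0=\underline S|\underline G|/(\underline G+G_b)$. We use two elementary properties.

- **(P1)** Since $\dot g=-(S+X)g+SG_b+D$, we have $g>0$. Moreover, $G(t)$ increases with $G(0)$ and $D$, and decreases with $X$.
- **(P2)** While $X\le X_0$, we have $\frac{d}{dt}(G-\underline G)\ge-(S+X)(G-\underline G)$, so glucose cannot fall through the floor.

### 2.2 Control Objective

A *controller* is a causal map from continuous glucose records to measurable inputs $u\in[0,\overline u]$, where the designer chooses $\overline u<\infty$. For every patient and meal, the closed loop must have a unique solution on each bounded time interval. The controller is *safe* if $G\ge\underline G$ for all patients, meals and times. Its *ceiling* is the supremum of $G$ over the same choices.

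**Problem 2.1.** Given $\overline G>0$, find a safe controller with ceiling at most $\overline G$.

Basal infusion $u\equiv u_b$ is safe and has ceiling

$$G_\infty=\overline D/\underline S.$$

Write $g_\infty=G_\infty+G_b$ and $z=G_\infty-G$. The *benefit of feedback* is

$$\beta(\rho)=G_\infty-\inf\{\text{ceilings of safe controllers}\}.$$

We define $\beta_\Delta(\rho)$ in the same way when the controller reads $G+e$, where $e$ is any continuous error with $|e|\le\Delta$. Safety and the ceiling then range over $e$ as well.

### 2.3 The Critical Bolus

Let $k$ be the impulse response from $u-u_b$ to $x_r(t-d)$ for the slowest rates $n_j=\underline n_j$. It is Lipschitz, positive for $t>d$, and exponentially decaying. It dominates the impulse response of every other patient.

Let $G^a$ solve $\dot G=-\underline SG-ak(t)g$ with $G(0)=G_\infty$, and define

$$\Lambda=\sup\{a\ge0:\ G^a(t)\ge\underline G\text{ for all }t\ge0\}.\tag{2}$$

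Thus $\Lambda/p$ is the largest bolus that a fasting patient at level $G_\infty$ can tolerate. It is an impulsive version of the proper inputs of [6]. By (P2), $\Lambda\ge X_0/\max k>0$. Also $\Lambda<\infty$, because $g(d+1)\to0$ as $a\to\infty$.

**Lemma 2.2.** *For each $\eta\in(0,\Lambda/2)$, the following hold for all sufficiently small $\delta>0$.*

*(a) If $\underline S\le S\le\overline D/(G_\infty-\delta)$, $G(0)\ge G_\infty-\delta$, $D\ge0$ and $X\le(\Lambda-\eta)k+\delta$, then $G\ge\underline G$ at all times.*

*(b) If $S=\underline S$, $G(0)\le G_\infty$, $D=0$ and $X\ge(\Lambda+\eta)k-\delta$, then $G<\underline G$ at some time.*

**Proof.** For (a), choose $t_1$ such that $\Lambda k\le X_0/2$ on $[t_1,\infty)$. The solution $G^{\Lambda-\eta}$ is positive up to time $d$, and it strictly exceeds $G^{\Lambda-\eta/2}\ge\underline G$ afterwards. Continuous dependence and (P1) give the claim on $[0,t_1]$. For $\delta\le X_0/2$, (P2) gives it after $t_1$.

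For (b), apply continuous dependence and (P1) at a time when $G^{\Lambda+\eta}<\underline G$. ∎

From now on, $\eta$ and $\delta$ are as in the lemma, with $\delta<G_\infty$ and $\delta\le\overline D/(2g_\infty)$.

## 3 Control Design

The controller first computes an upper bound $\hat p$ on the sensitivity. It then keeps the insulin on board close to the critical bolus for that bound. We write $u=u_b+w$, with $w\ge0$.

### 3.1 Bounding the Sensitivity

Let $\nu=\max_j\overline n_j$. The controller runs the filters

$$\dot J_1=-\nu J_1+w,\qquad\dot J_j=-\nu J_j+J_{j-1}\quad(2\le j\le r),$$

with $J=0$ for $t\le0$. Then $0\le J_r\le x_r$ for every patient. By (1),

$$y:=\dot z+\underline Sz=(\overline D-D)+(S-\underline S)G+Xg,\tag{3}$$

so $y\ge Xg\ge0$ whenever $G\ge0$.

Let $h=\rho^{-2}$ and $t_i=ih$. The integral $Y_i=\int_{t_{i-1}}^{t_i}y\,dt$ can be computed from the glucose record without differentiation. Start from $\hat p=\overline p$. At time $t_i$, if $z\le\delta$ throughout $[t_{i-1},t_i]$ and the denominator below is positive, update

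$$\hat p\leftarrow\min\left\{\hat p,\ \frac{Y_i}{(g_\infty-\delta)\int_{t_{i-1}}^{t_i}J_r(t-d)\,dt}\right\}.\tag{4}$$

The estimate is nonincreasing, and (3) shows that $\hat p\ge p$.

### 3.2 Capping the Insulin on Board

Choose an integer $M_0\ge1$ with

$$\Lambda e^\nu\sum_{i\ge M_0}\ \sup_{s\ge i}k(s)\le\delta/2,$$

and put $C_k=\operatorname{Lip}(k)+\nu\max k$ and $\kappa=\delta e^{-\nu M_0}/(2C_k)$. Let $\Psi$ be a transformation function as in [1]: continuously differentiable, nondecreasing, zero on $(-\infty,0]$ and one on $[1,\infty)$. The control law is

$$w=\rho^2\,\Psi\!\left(2-\frac{2z}{\delta}\right)\Psi\!\left(\frac{\Lambda-\eta-\hat pJ_1}{\eta}\right)\Psi\!\left(2-\frac{2\hat pJ_2}{\kappa}\right).\tag{5}$$

*Interpretation:* The first factor permits extra insulin only at high glucose. The second caps recently delivered insulin. The third pauses delivery while too much insulin has already moved downstream.

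### 3.3 Main Result

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and let $\rho\to\infty$ with all other model data fixed.*

*(i) If $d=0$, then*

$$\beta(\rho)=(1+o(1))\,\frac{g_\infty\Lambda\,(r/\underline S)^r}{(\ln\rho)^{r-1}}.$$

*(ii) If $d>0$, then*

$$\beta(\rho)=\exp\left(-(1+o(1))\sqrt{2\underline S\,d\ln\rho}\right).$$

*(iii) For $d\ge0$ and fixed $\Delta>0$, there are $c,C,\alpha>0$ such that, for large $\rho$,*

$$c\rho^{-1}\le\beta_\Delta(\rho)\le C\rho^{-\alpha}.$$

*With exact readings, the law (5) is safe. It attains the rate in (ii), and it attains any fixed fraction below one of the constant in (i) when $\eta$ and $\delta$ are small enough.*

**Proof.** Stages I–III analyze the law (5). Stages IV and V bound the benefit of every safe controller, and Stage VI treats sensor error. Positive constants $c,C$ may change from line to line. They do not depend on $\rho$, the patient or the meal.

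**Stage I: Safety.** If $w>0$, then

$$z\le\delta,\qquad pJ_1\le\Lambda-\eta,\qquad pJ_2\le\kappa.\tag{6}$$

Since $J_1$ cannot increase when $w=0$, it follows that at all times

$$pJ_1\le\Lambda,\qquad p\int_{t-1}^tw\le\Lambda e^\nu,\qquad J_j\le C\rho,\qquad|\dot J_r|\le C\rho.\tag{7}$$

Fix $T$. If $w=0$ on $[0,T]$, then $G(T)\ge0$. Otherwise let $t=\sup\{s\le T:w(s)>0\}$. By continuity, (6) holds at $t$. Since $X\ge0$, we always have $G<\overline D/S$. Hence $S\le\overline D/(G_\infty-\delta)$.

For $0\le\sigma\le M_0$,

$$k(\tau+\sigma)\le k(\tau)e^{-\nu\sigma}+C_k\sigma\le k(\tau)e^{-\nu\sigma}+C_ke^{\nu M_0}\sigma e^{-\nu\sigma}.$$

Use this for doses of age $\sigma\le M_0$ at time $t$, and use (7) for older doses. For $0\le\tau\le T-t$, we obtain

$$X(t+\tau)\le pJ_1(t)k(\tau)+C_ke^{\nu M_0}pJ_2(t)+\frac\delta2\le(\Lambda-\eta)k(\tau)+\delta.$$

Lemma 2.2(a) gives $G(T)\ge\underline G$.

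**Stage II: The ceiling without delay.** We begin with facts valid for all $d\ge0$. Suppose that $z(T)=\varepsilon\in(0,\delta/2)$, and put

$$\sigma_\varepsilon=\underline S^{-1}\ln\frac{\delta}{2\varepsilon}.$$

By (3), $e^{\underline St}z$ is nondecreasing while $G\ge0$. Go backwards from $T$ and recall that $z(0)=G_\infty>\delta$. This shows that $T>\sigma_\varepsilon$ and

$$z\le\frac\delta2\ \text{ on }[T-\sigma_\varepsilon,T],\qquad\int_{T-\sigma_\varepsilon}^Te^{-\underline S(T-t)}y\,dt\le\varepsilon.\tag{8}$$

On this window the first factor of (5) equals one, so

$$w<\rho^2\quad\Longrightarrow\quad\hat pJ_1>\Lambda-2\eta\ \text{ or }\ \hat pJ_2>\kappa/2.\tag{9}$$

Now let $d=0$, and fix $M>0$. We may assume $\sigma_\varepsilon\ge M+1$, since otherwise $\varepsilon$ exceeds a positive constant. Define

$$R_j=J_j+(\ln\rho)^{-r},\qquad A=\hat pR_r,\qquad\Sigma=\sum_{j=2}^r\frac{R_{j-1}}{R_j}.$$

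For $t\in[t_i,t_{i+1})\cap[T-M,T]$, (4) and (7) give

$$\hat p(t)J_r(t)\le\frac{Y_i}{h(g_\infty-\delta)}+C\rho h.$$

Together with (8), this yields

$$\int_{T-M}^Te^{-\underline S(T-t)}A\,dt\le\frac{e^{2\underline Sh}\varepsilon}{g_\infty-\delta}+C(\ln\rho)^{-r}.\tag{10}$$

Next, $\dot R_j/R_j\ge R_{j-1}/R_j-\nu-1$ for $j\ge2$, and $(\ln\rho)^{-r}\le R_j\le C\rho$. Therefore

$$\int_{T-M}^T\Sigma\,dt\le(1+o(1))\,m\ln\rho.\tag{11}$$

Let $\mathcal T$ be the set of times in $[T-M,T]$ at which $w<\rho^2$. By (7), the remaining times have measure $O(1/\rho)$. We claim that on $\mathcal T$,

$$\Sigma\ge m\left(\frac{\Lambda-2\eta}{A}\right)^{1/m}-C.\tag{12}$$

Under the first alternative in (9), this follows from the arithmetic–geometric mean inequality $\Sigma\ge m(R_1/R_r)^{1/m}$. Under the second, there are two cases. If $r=2$, then $A>\kappa/2$, so (12) holds for large $C$. If $r\ge3$, then

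$$\Sigma\ge(R_2/R_r)^{1/(m-1)}\ge(\kappa/(2A))^{1/(m-1)},$$

which implies (12) because $1/(m-1)>1/m$.

Hölder's inequality gives

$$\left(\int_{\mathcal T}e^{-\underline S(T-t)/r}dt\right)^r\le\left(\int_{\mathcal T}e^{-\underline S(T-t)}A\,dt\right)\left(\int_{\mathcal T}A^{-1/m}dt\right)^m.$$

Inserting (10)–(12), we obtain, uniformly over patients, meals and $T$,

$$\varepsilon(\ln\rho)^m\ge(g_\infty-\delta)(\Lambda-2\eta)\left(\frac r{\underline S}\right)^r\left(1-e^{-\underline SM/r}\right)^r-o(1).$$

Letting $M\to\infty$ and then $\eta,\delta\to0$ proves the lower bound in (i).

**Stage III: The ceiling with delay.** Let $d>0$. Fix $a>0$, put $\ell=d+3a$, and consider an interval $[t,t+\ell]$ inside the window in (8).

For large $\rho$, (7) shows that $w<\rho^2$ somewhere in $[t,t+a]$. At such a time, (9) gives $\max(J_1,J_2)\ge c/\hat p(t)$. Positivity of the filters then gives

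$$J_r\ge c/\hat p(t)\quad\text{on }[t+2a,t+3a].$$

For large $\rho$, the sampling intervals inside $[t+\ell-a,t+\ell]$ have total length at least $a/2$. By (8), one of them has $Y_i/h\le(2/a)\varepsilon e^{\underline S(T-t)}$. Its update (4) yields

$$\hat p(t+\ell)\le C\varepsilon e^{\underline S(T-t)}\hat p(t).$$

Apply this at $t=T-j\ell$ for $j=1,\dots,L$, where $L=\lfloor\sigma_\varepsilon/\ell\rfloor$. Since $\varepsilon\le(\delta/2)e^{-\underline S\ell L}$ and $\overline p/\rho\le\hat p\le\overline p$, we get

$$\rho^{-1}\le C^Le^{-\underline S\ell L(L-1)/2}.$$

Hence $L\le\sqrt{2\ln\rho/(\underline S\ell)}+C$, and so $\ln(1/\varepsilon)\le\sqrt{2\underline S\ell\ln\rho}+C$. Letting $a\to0$ proves the lower bound in (ii).

**Stage IV: One glucose record shared by many patients.** Fix any safe controller. Consider only patients with $S=\underline S$, $n_j=\underline n_j$ and $p\le p_0$. Here $p_0\in(0,\overline p]$ is a constant with $p_0u_b\|k\|_1\le\delta$.

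Let $\chi$ be a positive, continuous, nonincreasing function with $\chi(0)=\chi_0\le\overline D/(2g_\infty)$. Define a record $G_\chi$ by

$$\dot G_\chi=\overline D-\underline SG_\chi-\chi\,(G_\chi+G_b),\qquad G_\chi(0)=0.$$

It satisfies

$$0\le G_\infty-G_\chi(T)\le G_\infty e^{-\underline ST}+g_\infty\int_0^Te^{-\underline S(T-t)}\chi(t)\,dt.\tag{13}$$

Let $u$ be the controller's response to this record, and put

$$\xi(t)=\int_0^tk(t-s)u(s)\,ds,\qquad Q(t)=\int_0^te^{-\underline n_1(t-s)}u(s)\,ds,$$

$$q(t)=\max\left\{\frac1{p_0},\ \max_{s\le t}\frac{\xi(s)}{\chi(s)}\right\}.$$

The insulin action $X_p$ of patient $p$ lies in $[p\xi-\delta,\,p\xi]$.

Suppose that $q(t)\le\rho/\overline p$. Then $p=1/q(t)$ is an admissible sensitivity, and $-\delta\le X_p\le\chi$ on $[0,t]$. The meal

$$D_p=\overline D-(\chi-X_p)(G_\chi+G_b)$$

therefore lies in $[0,\overline D]$. With this meal, the patient's closed-loop glucose on $[0,t]$ is exactly $G_\chi$. In particular, the ceiling is at least $G_\chi(t)$.

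Now stop the meal at time $t$. Since $e^{\underline n_1s}k(s)$ is nondecreasing, every nonnegative continuation of the input gives

$$X_p(t+\tau)\ge pQ(t)k(\tau)-\delta.$$

Write $\Lambda'=\Lambda+\eta$. Safety and Lemma 2.2(b) force

$$Q(t)\le\Lambda'q(t)\qquad\text{whenever }q(t)\le\rho/\overline p.\tag{14}$$

**Stage V: The fastest safe escalation.** Put

$$\lambda=(\Lambda'/\chi)^{1/m},\qquad E(t)=\exp\int_0^t\lambda,\qquad c_0=2\chi_0/p_0,\qquad\overline q=c_0E/\chi.$$

We claim that, for every $d\ge0$,

$$q<\overline q\ \text{ on }[0,T]\qquad\text{whenever }\overline q(T)\le\rho/\overline p.\tag{15}$$

The inequality holds at time zero. Suppose that $t\le T$ is the first time of equality. By (14), $Q\le c_0\lambda^mE$ on $[0,t]$. The function $\xi$ is at most the $m$-fold integral of $Q$. Since $\lambda$ is nondecreasing,

$$\int_0^s\lambda^jE\le\lambda(s)^{j-1}(E(s)-1)\qquad(j\ge1).$$

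Thus $\xi\le c_0(E-1)<\chi\overline q$ on $[0,t]$. As $\overline q$ is increasing, $q(t)<\overline q(t)$, a contradiction.

*Case $d=0$.* Take $\chi(t)=\chi_0e^{-m\underline St/r}$, so that $\lambda(t)=\lambda(0)e^{\underline St/r}$. Define $T$ by $\overline q(T)=\rho/\overline p$. Then

$$(r/\underline S)\lambda(T)=(1+o(1))\ln\rho,\qquad e^{-\underline ST}=O((\ln\rho)^{-r}).$$

The time $T$ does not depend on the controller. By (15) and Stage IV, every safe controller has ceiling at least $G_\chi(T)$. Since $\chi(T)=\Lambda'/\lambda(T)^m$, (13) gives

$$\beta(\rho)\le G_\infty e^{-\underline ST}+g_\infty\frac r{\underline S}\chi(T)=(1+o(1))\frac{g_\infty\Lambda'(r/\underline S)^r}{(\ln\rho)^m}.$$

Letting $\eta\to0$ completes (i).

*Case $d>0$.* Take $\chi(t)=\chi_0e^{-\underline St}$. We have $\xi(s)=0$ for $s\le d$. For $s>d$, as long as (14) applies,

$$\xi(s)\le C\sup_{s'\le s-d}Q(s')\le C\Lambda'q(s-d).$$

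Use instead the barrier

$$\widetilde q(t)=\frac2{p_0}\exp\left(\frac{\underline St^2}{2d}+bt\right),$$

where $b>0$ satisfies $e^{bd-\underline Sd/2}>C\Lambda'/\chi_0$. Then $C\Lambda'\widetilde q(s-d)<\chi(s)\widetilde q(s)$, so the same first-time argument proves (15) for $\widetilde q$.

The equation $\widetilde q(T)=\rho/\overline p$ gives $T=\sqrt{2d\ln\rho/\underline S}+O(1)$. By (13), $\beta(\rho)\le C(1+T)e^{-\underline ST}$. This completes (ii).

**Stage VI: Sensor error.** Take $\chi\equiv\chi_0$, where also $\chi_0\le\underline S\Delta/g_\infty$. Present the controller with the record $G_0(t)=G_\infty(1-e^{-\underline St})$, and define $\xi,Q,q$ from its response.

Give a patient with $p\le1/q(t)$ the meal $D=\overline D+\min(X_p,0)\,g$. On $[0,t]$, the glucose then obeys

$$\dot G=\overline D-\underline SG-\max(X_p,0)\,g.$$

Hence $0\le G_0-G\le\chi_0g_\infty/\underline S\le\Delta$. The meal is admissible, and the sensor can report $G_0$. So (14) and (15) hold again, now with constant $\lambda$.

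Take $T=\ln\rho/(\underline S+\lambda)$ and $p=\overline p/\rho$. For large $\rho$, (15) shows that this patient can produce the record up to $T$, with $X_p\le Ce^{\lambda T}/\rho$. Thus

$$z(T)\le G_\infty e^{-\underline ST}+Ce^{\lambda T}/\rho\le C\rho^{-\underline S/(\underline S+\lambda)}.$$

For the lower bound, use the constant input $u=u_b+X_0/(\overline p\|k\|_1)$, which is safe by (P2). It gives $z\ge c$ up to time $d+1$ and $X\ge c/\rho$ afterwards. By (3), $z\ge c/\rho$ at all times. This proves (iii). ∎

**Remark 3.2.** If $p$ is known, the input $u_b+X_0/(p\|k\|_1)$ gives a positive benefit independent of $p$, by the last argument. The decay in Theorem 3.1 is therefore a cost of not knowing the patient. It also implies that Problem 2.1 is solvable for every $\rho$ exactly when $\overline G\ge G_\infty$, that is, when basal infusion already solves it.

## 4 The Exact Ceiling for the Bergman Model

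We now treat uncertainty of finite size. Let $r=2$ and $d=0$, with exact readings and known $n_1,n_2$. The unknown pair $\theta=(S,p)$ lies in a nonempty compact set $\Theta_0\subset[\underline S,\overline S]\times[\underline p,\overline p]$, where $\underline p>0$. Constants may now depend on these bounds.

### 4.1 Feasibility Conditions

Write $v=\dot x_2$. With the pump off, the state $(x_2,v)=(x,v)$ evolves as

$$x_2(t)=xe^{-n_2t}+(v+n_2x)k(t)-u_b\int_0^tk.\tag{16}$$

For $G>\underline G$, let $F_\theta(G,x)$ be the largest $v$ for which patient $\theta$, with no further meal or infusion, stays at or above the floor. Let

$$N_\theta(G,x)=\overline D-SG-px(G+G_b)$$

be that patient's fastest possible rise. For nonempty closed $\Theta\subset\Theta_0$, put $F_\Theta=\inf_{\theta\in\Theta}F_\theta$ and $N_\Theta=\min_{\theta\in\Theta}N_\theta$.

**Lemma 4.1.** *On each compact rectangle in $\{G>\underline G\}\times\mathbb R$, the function $F_\Theta$ is finite and Lipschitz, and*

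$$F_\Theta(G',x)-F_\Theta(G,x)\ge c(G'-G)\qquad(G'\ge G).$$

*The constants do not depend on $\Theta$. Moreover, $F_\Theta(0,0)>0$.*

**Proof.** All estimates are uniform in $\theta$. Large positive $v$ violates the floor. For $v\le0$, no violation occurs before some fixed time $\tau_0>0$. The ratio $e^{-n_2t}/k(t)$ is nonincreasing, so sufficiently negative $v$ makes (16) nonpositive after $\tau_0$. By (P2), $F_\theta$ is therefore bounded on the rectangle.

For bounded $v$, (16) and (P2) confine the first violation to a fixed window $[\tau_1,\tau_2]\subset(0,\infty)$. Thus $F_\theta$ is the value of $v$ at which $\min_{[\tau_1,\tau_2]}G(t)=\underline G$. On this window, $\partial G(t)/\partial G(0)$ and $-\partial G(t)/\partial v$ lie between positive constants, and $\partial G(t)/\partial x$ is bounded. The corresponding bounds on difference quotients pass to the minimum. They give the stated bounds for $F_\theta$, and hence for $F_\Theta$.

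Finally, (P2) gives $F_\Theta(0,0)\ge X_0/(\overline p\max k)$. ∎

A *concealment path* is a solution, on a bounded time interval, of

$$\dot\gamma=N_{\Theta(t)}(\gamma,\zeta),\qquad\dot\zeta=F_{\Theta(t)}(\gamma,\zeta),\qquad\gamma(0)=\zeta(0)=0,\tag{17}$$

with $\inf\dot\gamma>0$. Here $\Theta(t)$ runs through a finite decreasing sequence of nonempty closed subsets of $\Theta_0$. Let $G^\sharp$ be the supremum of the levels $\gamma$ reached by such paths.

Along a path, $f=F_{\Theta(t)}(\gamma,\zeta)$ starts positive and can jump only upwards. Between jumps, Lemma 4.1 gives $\dot f\ge-C|f|$. Hence $f>0$, $\zeta\ge0$ and $G^\sharp\le G_\infty$.

The two conditions are

$$\overline G>G^\sharp,\tag{FC}$$

$$(\overline S-\underline S)\overline G+(\overline p-\underline p)\frac{u_b}{n_1n_2}(\overline G+G_b)<\overline D.\tag{MC}$$

*Interpretation:* In (17), glucose rises as fast as it can without ruling out any patient in $\Theta(t)$, while insulin action rises as fast as is safe for all of them. The feasibility condition (FC) says that every such rise stalls inside the tube. The masking condition (MC) says that meals can hide the differences between patients even when basal insulin is withheld.

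### 4.2 Control Law

Choose a sampling period $h>0$ and the pump limit $\overline u=h^{-2}$. Write $t_i=ih$ and $G_i=G(t_i)$. The controller computes $x_1,x_2$ from its own input and maintains a set $\Theta_i$.

1. Call $s\in[0,h]$ *acceptable* if a pulse $u=\overline u$ of length $s$, followed by permanent shutoff, respects the floor for all $\theta\in\Theta_i$, starting from the current state with $D=0$. Let $s_i$ be the largest acceptable length, or zero if there is none. Deliver that pulse, and set $u=0$ until $t_{i+1}$.
2. Let $\Theta_{i+1}$ consist of those $\theta\in\Theta_i$ whose glucose, starting from $G_i$ under the applied input and $D\equiv\overline D$, would be at least $G_{i+1}$ at time $t_{i+1}$.

### 4.3 Main Result

**Theorem 4.2.** *In the setting of this section, the following hold.*

*(i) The controller of Section 4.2 is safe, and its ceiling is at most $G^\sharp+Ch$ for small $h$. Thus (FC) is sufficient for Problem 2.1.*

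*(ii) If $\overline G<G^\sharp$ and (MC) holds, then Problem 2.1 has no solution, whatever the pump limit.*

*In particular, if (MC) holds at $\overline G=G^\sharp$, the infimum of the ceilings of safe controllers equals $G^\sharp$.*

**Proof.** Stages I–III prove (i), and Stage IV proves (ii).

**Stage I: Safety.** The sets $\Theta_i$ are closed and nested. By (P1), they contain the true patient. At time zero, that patient's meal-free, pump-off continuation respects the floor. An acceptable pulse preserves this property, and so does giving no pulse. Meals only raise glucose. Safety follows by induction.

**Stage II: One-step estimates.** Consider the trajectory up to the first time, if any, that $G=G_\infty+1$. The states $x_1,x_2$ are bounded below because $u\ge0$. They are bounded above, uniformly in $h$, because the continuation (16) respects the floor. Hence $s_i\le Ch^2<h$ for small $h$. Every slightly longer pulse is then unacceptable.

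Write $\xi_i=x_2(t_i)$. If $G_i\ge\underline G/2$, unacceptability of longer pulses and Lemma 4.1 give

$$v(t_i+s_i)\ge F_{\Theta_i}(G_i,\xi_i)-Ch^2.$$

During the rest of the period, $v$ changes by $O(h)$. Apply this at index $i+1$, and use $|G_{i+1}-G_i|\le Ch$. We obtain

$$\xi_{i+2}\ge\xi_{i+1}+h\left(F_{\Theta_{i+1}}(G_i,\xi_{i+1})-Ch\right)\qquad\text{if }G_i\ge0.\tag{18}$$

The definition of $\Theta_{i+1}$ gives

$$G_{i+1}-G_i\le h\left(N_{\Theta_{i+1}}(G_i,\xi_{i+1})+Ch\right).\tag{19}$$

We also have $\xi_i\ge0$ for all $i$. To see this, let $x^*=X_0/\overline p$ and suppose that $\xi_i\le x^*/2$. By (P2), an unacceptable pulse must drive $x_2$ above $x^*$ at some time. This requires $x_1>n_2x^*$ when the pulse ends. Hence $v\ge n_2x^*/2-Ch$ after the actual pulse, and $\xi_{i+1}>\xi_i$. Since $\xi_0=0$ and all steps are $O(h)$, the claim follows.

**Stage III: From a trajectory to a concealment path.** Fix an index $K$. Let $\varepsilon=C_1h$, where $C_1$ is large compared with the other constants. Define the nondecreasing levels

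$$\gamma_i=\max\left\{0,\ \min_{i\le j\le K}G_j-\varepsilon\right\},\qquad0\le i\le K.$$

By induction, we construct a concealment path that ends at $(\gamma_i,\zeta_i)$ with $\zeta_i\le\xi_{i+1}$, and whose sets all contain $\Theta_i$. As long as $\gamma_i=0$, the path of length zero suffices.

Suppose that $\gamma_{i+1}>0$. Then

$$0\le\gamma_i\le G_i-\varepsilon+Ch.\tag{20}$$

If $\gamma_{i+1}=\gamma_i$, keep the path unchanged. Otherwise the minimum defining $\gamma_i$ is attained at $j=i$, so

$$0<\gamma_{i+1}-\gamma_i\le G_{i+1}-G_i.$$

In that case, continue (17) with the set $\Theta_{i+1}$. By (19), (20) and $0\le\zeta_i\le\xi_{i+1}$, for a time $h$ we have

$$\dot\gamma\ge N_{\Theta_{i+1}}(G_i,\xi_{i+1})+\underline S\varepsilon-Ch>\frac{G_{i+1}-G_i}{h}>0.$$

So the path reaches $\gamma_{i+1}$ within time $h$.

In both cases $F_{\Theta_{i+1}}(\gamma_i,\zeta_i)>0$. Therefore

$$
\begin{aligned}
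\zeta_{i+1}&\le\zeta_i+h\left(F_{\Theta_{i+1}}(\gamma_i,\zeta_i)+Ch\right)\\
&\le\zeta_i+h\left(F_{\Theta_{i+1}}(G_i,\zeta_i)-c\varepsilon+Ch\right)\\
&\le\xi_{i+1}+h\left(F_{\Theta_{i+1}}(G_i,\xi_{i+1})-c\varepsilon+Ch\right)\le\xi_{i+2}.
\end{aligned}
$$

The second inequality uses (20) and Lemma 4.1. The third holds because $x\mapsto x+hF_\Theta(G,x)$ is increasing for small $h$. The last is (18). All points lie in a fixed compact rectangle, so $c$ and $C$ do not depend on $C_1$.

The induction gives $G_K\le G^\sharp+\varepsilon$. Glucose changes by $O(h)$ between samples. Thus it never reaches $G_\infty+1$, and (i) follows.

**Stage IV: Forcing the level against any controller.** Choose $H\in(\overline G,G^\sharp)$ such that (MC) holds with $H$ in place of $\overline G$. Take a concealment path reaching $H$, and parametrize it by its level. Then

$$\frac{d\zeta}{d\gamma}=\frac{F}{N}(\gamma,\zeta),$$

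where $F$ and $N$ are evaluated with the set $\Theta(\gamma)$, taken right-continuous. There are $N_0,b>0$ such that $N(\gamma,x)\ge N_0$ whenever $x\le\zeta(\gamma)+b$.

Fix a safe controller and a small $\omega\in(0,N_0/4)$. We build a piecewise linear glucose record, starting at zero. At the start of each piece, set its slope to $N(G,x_2)-\omega$, where $x_2$ is generated by the controller's response so far. End the piece after a fixed short time, or when $G$ reaches a switching level or $H$. The pump limit makes $x_2$ Lipschitz. So, for sufficiently short pieces,

$$0<N-2\omega\le\dot G\le N$$

for as long as $x_2\le\zeta(G)+b$.

A patient $\theta\in\Theta(G)$ reproduces this slope with the meal

$$D_\theta=\dot G+SG+px_2g=\dot G+\overline D-N_\theta\le\overline D.$$

If $x_2\ge0$, the first expression is positive. If $x_2<0$, then $|x_2|\le u_b/(n_1n_2)$. For small $\omega$, (MC) then gives $N_\theta-N\le\overline D-2\omega$, so again $D_\theta\ge0$.

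The sets are nested, so every patient in the current set reproduces the entire past record with an admissible meal. That meal may stop at any moment. Safety therefore forces $v\le F(G,x_2)$, and hence

$$\frac{dx_2}{dG}\le\frac FN(G,x_2)+C\omega.$$

In the region considered, $F/N$ is Lipschitz in $x_2$. Scalar comparison and Grönwall's inequality give $x_2\le\zeta(G)+C\omega$. For small $\omega$, the bound $\zeta(G)+b$ is never reached. The record thus continues to the level $H>\overline G$, and an admissible patient and meal produce it. ∎

## 5 Evaluation on the Benchmark Parameters

This section uses direct calculation only. Take the values from [1]: $S_G=0.028$, $P_2=0.025$, $P_3=1.3\times10^{-5}$, $n=5/54$, $G_b=80$, and the tube 70–180 mg/dL. That paper leaves $I_b$ patient-specific, and we take $I_b=15$ mU/L.

**The masking condition.** Consider the two patients of [1], with sensitivities $P_3$ and $3P_3$. The left side of (MC) is

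$$2\,(P_3I_b/P_2)\cdot180=2.808\ \text{mg/dL/min}.$$

Basal infusion holds the tube when $\overline D\le S_G\overline G=2.8$. So (MC) holds for every meal bound that basal infusion cannot handle, apart from the interval $(2.8,\,2.808]$.

**The asymptotic constant.** Here $X_0=0.004$ and $\max k<6.66$, so $\Lambda>6\times10^{-4}$. The leading term in Theorem 3.1(i) therefore exceeds $3g_\infty/\ln\rho$. Since $\beta\le G_\infty$, that formula is not a numerical approximation at ratios such as $\rho=3$. Theorem 4.2 is the statement to use there.

## 6 Discussion and Future Work

The logarithm in Theorem 3.1 comes from dose escalation. As long as glucose stays high, each dose rules out the most sensitive remaining patients and makes a larger dose safe. Doses can thus grow geometrically. Extra compartments and delays postpone the evidence that permits the next increase, and they reduce the asymptotic benefit accordingly.

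The impossibility results hold for every pump limit. They also hold for any larger patient class, including one with time-varying parameters. The matching controllers are more idealized. They use constant parameters, a known basal rate, exact readings, fast sampling and a large pump limit. As in [1], meals may stop abruptly, and a smoother meal class could permit lower ceilings.

Three questions remain open: the sharp exponent under sensor error, the exact ceiling for a prescribed pump, and a finite-uncertainty characterization for $r\ge3$, where the scalar comparison of Section 4 is unavailable.

## 7 Conclusion

In the models studied here, feedback lowers the safe glucose ceiling for every finite range of insulin sensitivities, but its benefit vanishes as the range grows. With exact readings and a freely chosen pump limit, the benefit decays like $(\ln\rho)^{-(r-1)}$ with an explicit constant. Delay and sensor error make it decay faster. For the Bergman model with known insulin rate constants, under the masking condition, giving the largest dose that is safe for every remaining patient is minimax optimal in the limit of fast sampling and a large pump.

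## References

[1] P. A. Singh, R. Das, A. Basu and P. Jagtap. Glycemic Safety Tube: A provably safe control framework for artificial pancreas systems under parametric uncertainty. arXiv:2605.10490, 2026.

[2] T. K. S. Ritschel et al. A one-size-fits-all artificial pancreas for people with type 1 diabetes based on physiological insight and feedback control. arXiv:2202.13338, 2022.

[3] T. Berger, A. Ilchmann and E. P. Ryan. Funnel control – a survey. arXiv:2310.03449, 2023.

[4] R. N. Bergman, L. S. Phillips and C. Cobelli. Physiologic evaluation of factors controlling glucose tolerance in man. *Journal of Clinical Investigation*, 68, 1981.

[5] G. C. Goodwin, A. M. Medioli, D. S. Carrasco, B. R. King and Y. Fu. A fundamental control limitation for linear positive systems with application to type 1 diabetes treatment. *Automatica*, 55:73–77, 2015.

[6] C. Townsend, M. M. Seron and G. C. Goodwin. Characterisation of optimal responses to pulse inputs in the Bergman minimal model. arXiv:1703.03134, 2017.

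[7] C. Townsend and M. M. Seron. Optimality of unconstrained pulse inputs to the Bergman minimal model. arXiv:1706.06990, 2017.

[8] N. Paoletti, K. S. Liu, S. A. Smolka and S. Lin. Data-driven robust control for type 1 diabetes under meal and exercise uncertainties. arXiv:1707.02246, 2017.

[9] L.-L. Xie and L. Guo. How much uncertainty can be dealt with by feedback? *IEEE Transactions on Automatic Control*, 45(12), 2000.

[10] A. Rantzer. Minimax optimal dual control – the single input case. arXiv:2604.18550, 2026.

[11] D. Ho. Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651, 2026.

[12] D. Ho, H. M. Le, J. C. Doyle and Y. Yue. Online robust control of nonlinear systems with large uncertainty. *AISTATS*, 2021.

[13] C. Ellingsen et al. Safety constraints in an artificial pancreatic β cell: An implementation of model predictive control with insulin on board. *Journal of Diabetes Science and Technology*, 3(3), 2009.

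[14] T. Gurriet, M. Mote, A. D. Ames and E. Feron. An online approach to active set invariance. *IEEE Conference on Decision and Control*, 2018.
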